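# Convergence Rates for Gaussian Mixture Approximations of Non-Log-Concave Gibbs Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixtures, such as mixtures of Laplace approximations, are standard surrogates for Gibbs distributions because they are easy to sample and to normalize. Existing guarantees typically fix the temperature or assume that the modes have a regular structure. We determine the worst-case accuracy of Gaussian mixtures down to arbitrarily low temperatures, assuming only smoothness. If the log-density on $[0,1]^d$ has $m$ derivatives bounded by $B$, then
$$(B/\varepsilon)^{d/m}+B^{(d-1)/4}$$
components are necessary and sufficient for total variation error $\varepsilon$, up to logarithmic factors. Gaussian mixtures therefore match the information-based optimal rate exactly when $m\le 4d/(d-1)$. The second term remains necessary for arbitrary log-concave components and for signed combinations with moderate weights. For diagonal covariances it becomes $B^{(d-1)/2}$. We also determine the worst-case error of variational log-partition estimation with $n$ components. For a single Gaussian, it is $\max\{d/m,(d-1)/4\}\log B+O(\log\log B)$.

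## 1 Introduction

Many methods for a density $p(x)\propto\exp(f(x))$ begin by replacing it with a mixture of Gaussians. The mixture serves as a proposal for importance or rejection sampling, and it yields an estimate of the normalization constant. At low temperature, or for a posterior with many observations, the density concentrates on a thin set that may be curved, singular or disconnected. We ask how many Gaussians are then needed, in the setting of Holzmüller and Bach (2025).

**Definition 1 (Gibbs distributions and function classes).** Let $d\ge2$, $m\ge1$ and $\mathcal X=[0,1]^d$. For continuous $f:\mathcal X\to\mathbb R$, put $Z_f=\int_{\mathcal X}e^f$ and $L_f=\log Z_f$. Let $P_f$ be the distribution with density $p_f=e^f/Z_f$. Define
$$\mathcal F_{d,m,B}=\{f\in C^m(\mathcal X):\|f\|_{C^m}\le B\},\qquad \|f\|_{C^m}=\max_{|\alpha|\le m}\|\partial_\alpha f\|_\infty .$$
The parameter $B$ acts as an inverse temperature. We assume $B\ge3$ throughout.

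**Definition 2 (Gaussian mixtures and their errors).** A *Gaussian function* is the exponential of a quadratic polynomial with negative definite Hessian. It is *diagonal* if this Hessian is diagonal. A *Gaussian sum of size $n$* is a sum of at most $n$ Gaussian functions.

Let $\mathcal G_{4,n}$ be the set of distributions on $\mathcal X$ whose density is the restriction of such a sum. Let $\mathcal G_{2,n}$ be the subset that uses only diagonal terms. For $s\in\{2,4\}$, define
$$e_s^{\rm TV}(n,B)=\sup_{f\in\mathcal F_{d,m,B}}\ \inf_{Q\in\mathcal G_{s,n}}D_{\rm TV}(Q,P_f),\qquad \kappa_s=\max\Big\{\frac dm,\frac{d-1}s\Big\}.$$
Define $e_s^{\rm KL}(n,B)$ in the same way, using $D_{\rm KL}(Q\|P_f)$.

Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $m$ and $d$. We write $|K|$ for volume. For a parallelepiped $R$, we write $3R$ for its threefold dilate about its center.

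Holzmüller and Bach show that the best worst-case total variation error attainable from $n$ deterministic evaluations of $f$ has order $\min\{1,Bn^{-m/d}\}$. The tractable surrogates that they analyze fall short of this. Their bounds are $Bn^{-1/d}$ for piecewise constant approximation and $B^{m+d}n^{-m/d}$ for direct approximation of the density. They name mixtures of Laplace approximations as a subject for further study.

A Taylor expansion suggests that a Gaussian represents $e^f$ only on the scale $B^{-1/2}$, or at best $B^{-1/3}$. This would call for $B^{d/2}$ or $B^{d/3}$ components, however smooth $f$ is. Our main result gives the correct count.

**Theorem 3 (Number of components).** *There is $\varepsilon_0=\varepsilon_0(m,d)>0$ such that for $s\in\{2,4\}$ and $0<\varepsilon\le\varepsilon_0$, the smallest $n$ with $e_s^{\rm TV}(n,B)\le\varepsilon$ satisfies*
$$\frac{(B/\varepsilon)^{d/m}}{\log(B/\varepsilon)}+B^{(d-1)/s}\ \lesssim\ n\ \lesssim\ \Big((B/\varepsilon)^{d/m}+B^{(d-1)/s}\Big)\log^{C}(B/\varepsilon).$$

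The proof is in Appendix C. For large $m$, the theorem describes an abrupt transition. Full-covariance mixtures fail in the worst case until $n$ is about $B^{(d-1)/4}$. A polylogarithmic factor later, their error has dropped to about $Bn^{-m/d}$.

**Example 4 (Bayesian inference).** Consider a posterior based on $N$ observations, with $m\ge8$ and $\|f\|_{C^m}=O(N)$. We assume neither identifiability nor invertibility of the Fisher information. Then $N^{(d-1)/4}\log^CN$ Gaussians suffice for any fixed accuracy. By Theorem 11 below, the best single Gaussian underestimates the log-evidence by at most $\frac{d-1}4\log N+O(\log\log N)$.

Both occurrences of $(d-1)/4$ are sharp. They are attained by the model $y_i\sim\mathcal N(|\theta-z|^2,1)$, where $z$ is the center of $\mathcal X$, the prior is uniform, and the sample mean is $1/16$.

### 1.1 Contribution

1. We prove a covering theorem for the sublevel sets of nonnegative $C^m$ functions by convex sets. From it, we construct Gaussian sums of near-optimal size that dominate $e^f$ pointwise and have almost the same integral.
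2. We prove matching lower bounds. The threshold $B^{(d-1)/4}$ holds for all unimodal components. It also holds for signed Gaussian combinations with moderate weights, which include sum-of-squares density models.
3. We determine the worst-case error of variational log-partition estimation with Gaussian mixtures, both below and above the threshold.

In particular, mixtures attain the rate $\min\{1,Bn^{-m/d}\}$ for all $n$ and $B$, up to logarithms, if and only if $m\le sd/(d-1)$. For $d\ge6$, this means two derivatives with diagonal covariances and four with full covariances.

### 1.2 Related Work

Mixtures of Laplace approximations are used, for example, by Bornkamp (2011). Lu et al. (2017) analyze Gaussian and mixture approximations in the low-temperature limit, for finitely many nondegenerate modes. Katsevich and Rigollet (2024) bound the error of Gaussian variational inference around one nondegenerate mode. For singular models, Bhattacharya et al. (2020) study mean-field inference in normal-form coordinates. Our bounds hold in the original coordinates and allow every kind of degeneracy.

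For a fixed smooth density, Kruijer et al. (2010) and Shen et al. (2013) construct positive Gaussian mixtures with error about $n^{-m/d}$. Ma et al. (2024) determine how well finite mixtures approximate one-dimensional Gaussian location mixtures. Closest to our setting, Berenfeld et al. (2024) use anisotropic mixtures for densities concentrated near a smooth manifold, with regularity measured along and across that manifold. Erb et al. (2019) relate linear combinations of anisotropic Gaussians in the plane to curvelets. These results do not give minimax rates over $\mathcal F_{d,m,B}$, where no manifold is available.

Our proofs use several known ideas. The special role of four derivatives for nonnegative functions goes back to Fefferman and Phong (1978). In place of their decomposition into squares, we use the signs in the four-point interpolation rule of Dubuc (1986). The zero counting along lines follows Yomdin (1984). Deconvolution followed by moment matching is the method of Kruijer et al. (2010). The cap geometry behind our lower bounds is classical (Dudley, 1974), and the test functions for signed sums are the wave packets of Córdoba and Fefferman (1978). Jaakkola and Jordan (1998) observed that mixing $n$ components improves a variational bound by at most $\log n$.

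Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 treats log-partition estimation, and Section 5 lists open questions. The proofs follow in the appendix, in the same order.

## 2 Upper Bounds

### 2.1 Covering Sublevel Sets by Convex Sets

Put $V=\max f-f\ge0$. Almost all the mass of $P_f$ lies in a sublevel set $\{V\le T\}$ with $T$ of order $\log B$.

The starting point is an inequality in one variable. Interpolate $g\in C^4([-1,2])$ by a cubic at $-1,0,1,2$. At $t\in[0,1]$, the weights of the two outer nodes are $-t(1-t)(2-t)/6$ and $-t(1-t)(1+t)/6$. The inner weights are nonnegative and sum to at most $9/8$. If $g\ge0$, the outer terms can be dropped, and the interpolation error formula gives
$$g(t)\le\tfrac98\max\{g(0),g(1)\}+\|g^{(4)}\|_\infty\qquad(0\le t\le1).\tag{1}$$

Sublevel sets are thus essentially convex at the scale $B^{-1/4}$. This alone would give $B^{d/4}$ convex pieces. The next theorem shows that only a small part of the cube needs such a fine resolution.

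**Theorem 5 (Convex covering).** *Let $V\in C^m(3\mathcal X)$ be nonnegative with $\|V\|_{C^m}\le A$, where $A\ge3$. Let $T\ge1$, $\delta\in(0,1]$, $s\in\{2,4\}$ and $S=\{V\le T\}$. Then $\mathcal X$ can be partitioned into*
$$O\Big(\big((A/\delta)^{d/m}+A^{(d-1)/s}\big)\log^2A\Big)$$
*dyadic cubes $I$ with the following properties.*

*(a) There is a polynomial $v_I$ of degree less than $m$ with $|V-v_I|\le\delta$ on $I$.*

*(b) If $I$ meets $S$, then $V\lesssim T$ on $\operatorname{conv}(I\cap S)$. For $s=2$, this bound holds on all of $I$.*

Theorem 5 is proven in Appendix A.1.

### 2.2 Gaussian Envelopes

After a further subdivision, each piece becomes a polytope on which $V$ is close to a polynomial of small oscillation. Such a piece costs only polylogarithmically many Gaussians, even at high accuracy.

**Lemma 6 (Envelope on a polytope).** *Let $K$ be the intersection of $\mathcal X$ with at most $2d$ closed half-spaces. Let $v$ be a polynomial of degree less than $m$ with $|v|\le1$ on $3\mathcal X$. For $\eta\in(0,1/3]$, there is a Gaussian sum $G$ of size $O(\log^{12d}(1/\eta))$ such that*
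$$\mathbf 1_Ke^v\le G\lesssim1\quad\text{on }\mathbb R^d,\qquad\int_{\mathbb R^d}(G-\mathbf 1_Ke^v)\lesssim\eta .$$
*If $K=\mathcal X$, its terms can be chosen diagonal.*

**Theorem 7 (Gaussian envelope).** *Let $f\in\mathcal F_{d,m,B}$, $\varepsilon\in(0,1]$ and $s\in\{2,4\}$. There is a Gaussian sum $G$, with diagonal terms if $s=2$, of size*
$$O\Big(\big((B/\varepsilon)^{d/m}+B^{(d-1)/s}\big)\log^{14d+2}(B/\varepsilon)\Big)$$
*such that*
$$G\ge e^f\ \text{ on }\mathcal X,\qquad\int_{\mathbb R^d}G\le e^\varepsilon Z_f .$$
*The distribution $Q$ on $\mathcal X$ with density proportional to $G$ satisfies $D_{\rm TV}(Q,P_f)\le\varepsilon$ and $D_{\rm KL}(Q\|P_f)\le\varepsilon^2$.*

The proofs are in Appendices A.2 and A.3. The quantity $\log\int G$ has a closed form and lies in $[L_f,L_f+\varepsilon]$. Rejection sampling from $G/\int G$ gives exact samples from $P_f$ and accepts with probability at least $e^{-\varepsilon}$.

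An envelope can be chosen on the basis of $O((B/\varepsilon)^{d/m})$ function values. From these values, moving least squares produces $\tilde f$ with $\|\tilde f-f\|_\infty\le\varepsilon$ and $\|\tilde f\|_{C^m}\lesssim B$ (Holzmüller and Bach, 2025, Section 3). Applying Theorem 7 to $\tilde f+\varepsilon$ gives an envelope of $e^f$ with integral at most $e^{3\varepsilon}Z_f$.

## 3 Lower Bounds

Let $z$ be the center of $\mathcal X$. The terms $B^{(d-1)/s}$ are forced by two fixed polynomials at decreasing temperature:
$$f_s=-g_s^2/t^2,\qquad g_4(x)=|x-z|^2-\tfrac1{16},\qquad g_2(x)=\sum_{i=1}^d(x_i-z_i).\tag{2}$$
Here $t=CB^{-1/2}$, with $C$ large enough that $f_s\in\mathcal F_{d,m,B}$. The results of this section are proven in Appendix B.

### 3.1 Unimodal Components

We call a density $q$ on $\mathcal X$ *unimodal* if all sets $\{q>r\}$ with $r>0$ are convex. Every log-concave density is unimodal.

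**Theorem 8 (Lower bound for unimodal mixtures).** *Let $s\in\{2,4\}$ and $\gamma\in(0,1/2]$. There is $f\in\mathcal F_{d,m,B}$ with the following property. Let $Q$ be any mixture of $n$ unimodal densities, each of which is a product of univariate functions if $s=2$. Then some measurable $F\subseteq\mathcal X$ satisfies*
$$Q(F)\ge1-\gamma,\qquad P_f(F)\lesssim e^{-1/\gamma}+n\gamma^{-C}B^{-\kappa_s}.$$
*If $\kappa_s=(d-1)/s$, one can take $f=f_s$.*

In particular, $e_s^{\rm TV}(n,B)\to1$ whenever $nB^{-\kappa_s}\to0$.

### 3.2 High Accuracy

The dependence on $\varepsilon$ follows from a metric entropy argument. It requires no bounds on the means or covariances.

**Proposition 9 (Lower bound at high accuracy).** *There is $\varepsilon_0=\varepsilon_0(m,d)>0$ such that $e_4^{\rm TV}(n,B)\le\varepsilon\le\varepsilon_0$ implies $n\gtrsim(B/\varepsilon)^{d/m}/\log(B/\varepsilon)$.*

### 3.3 Signed Combinations

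Marteau-Ferey et al. (2022) approximate densities by positive semidefinite quadratic forms in $r$ Gaussian features. Such a model is a combination of at most $r^2$ Gaussians with weights of both signs. Cancellation does not remove the threshold unless the weights are extremely large.

**Theorem 10 (Lower bound for signed combinations).** *There is $c>0$ with the following property. Let $q=\sum_{j=1}^nw_j\varphi_j$, where the $\varphi_j$ are Gaussian probability densities on $\mathbb R^d$ and the $w_j$ are real. Suppose that $\sum_j|w_j|\le W$, where $W\ge1$. If $\|q-p_{f_4}\|_{L^1(\mathcal X)}\le c$, then*
$$n\gtrsim\frac{B^{(d-1)/4}}{\log^{(d-1)/2}(BW)}.$$

## 4 Variational Log-Partition Estimation

Variational inference estimates $L_f$ from below by maximizing
$$\int f\,dQ-\int q\log q=L_f-D_{\rm KL}(Q\|P_f)$$
over a family of distributions $Q$ with densities $q$. Hence $e_s^{\rm KL}(n,B)$ is its worst-case error over $\mathcal G_{s,n}$ when the maximization is exact.

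**Theorem 11 (Rates in both regimes).** *Let $s\in\{2,4\}$.*

*(a) If $1\le n\le B^{\kappa_s}$, then*
$$\big|e_s^{\rm KL}(n,B)-(\kappa_s\log B-\log n)\big|\lesssim\log\log B.$$

*(b) There is $C>0$ such that, if $n\ge B^{\kappa_s}\log^C(nB)$, then $e_s^{\rm TV}(n,B)$ has order $Bn^{-m/d}$ and $e_s^{\rm KL}(n,B)$ has order $(Bn^{-m/d})^2$. Both statements hold up to powers of $\log(nB)$ that depend only on $m$ and $d$.*

Theorem 11 is proven in Appendix C. The squared rate does not conflict with information-based lower bounds, because the variational objective uses all values of $f$. Table 1 collects the rates.

| | Below the threshold $B^{\kappa_s}$ | Above the threshold |
|---|---|---|
| Sampling (total variation) | $1-o(1)$ | $Bn^{-m/d}$ |
| Log-partition (variational) | $\log(B^{\kappa_s}/n)+O(\log\log B)$ | $(Bn^{-m/d})^2$ |

*Table 1: Worst-case errors of mixtures of $n$ Gaussians, from Theorems 8 and 11. Logarithmic factors are omitted in the last column.*

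## 5 Conclusion

The size of a Gaussian mixture for a smooth Gibbs distribution is the sum of two costs. The first is the information content of $f$, and it decreases with smoothness. The second comes from the curvature of the set on which $P_f$ concentrates, and it persists for a fixed quartic potential.

Our results concern the size of the mixture and the number of function evaluations. We do not analyze the runtime of the construction or the convergence of practical fitting procedures. The optimal logarithmic factors remain open, as does the case of signed combinations with unrestricted weights. It would also be useful to know the threshold for curved components, such as images of Gaussians under polynomial maps.

## Appendix A. Proofs for Upper Bounds

We use three standard facts.

**(R)** (Brudnyi and Ganzburg, 1973.) Let $K\subset\mathbb R^k$ be a convex body and let $E\subseteq K$ have positive volume. Every polynomial $v$ of degree at most $r$ satisfies
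$$\sup_K|v|\le(4k|K|/|E|)^r\sup_E|v|.$$
Consequently, $|v|\ge\frac12(16k)^{-r}\sup_K|v|$ on at least three quarters of $K$.

**(T)** (Tchakaloff, 1957.) A finite positive measure on a compact box in $\mathbb R^j$ has the same moments of total degree less than $k$ as some positive measure on that box with at most $k^j$ atoms.

**(G)** The $k$-th derivative of $e^{-x^2/2}=\mathbb E e^{ixY}$, where $Y\sim\mathcal N(0,1)$, is bounded by $\mathbb E|Y|^k\le k^{k/2}$.

### A.1 Proof of Theorem 5

Let $\mathbb B$ be the unit ball, and put $\|D^ju(x)\|=\max_{e\in\mathbb B}|\partial_e^ju(x)|$.

**Step 1: The partition.** Let $c_0\in(0,1)$ be a small constant, fixed in Step 4. Let $h_0$ be the largest power of two with $Ah_0^m\le c_0\delta$. Start with the dyadic cubes of side $h_0$. On each of them, let $v$ be the Taylor polynomial of $V$ of degree $m-1$ at the center. All dyadic subcubes inherit this polynomial. For such a cube $I$ of side $h\le h_0$, Taylor's theorem gives
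$$h^j\|D^j(V-v)\|\le C_1c_0\delta\quad\text{on }3I,\qquad0\le j\le m.\tag{3}$$
We require $C_1c_0\le1/(4\sqrt d)$, which implies (a).

Call $I$ *bad* if
$$I\cap S\ne\emptyset,\qquad\sup_IV>2T,\qquad h^s\sup_{3I}\|D^sv\|>1.$$
Split every bad cube into its $2^d$ children, and repeat.

If $m\le s$, then $D^sv=0$ and no cube is bad. If $m>s$, the third condition and (3) give $Ah^s\gtrsim1$. Thus the process stops, and the side of every bad cube satisfies
$$A^{-1/s}\lesssim h\le A^{-1/m}.\tag{4}$$

**Step 2: Proof of (b).** Let $I$ be a final cube that meets $S$. We may assume $\sup_IV>2T$, so that $h^s\|D^sv\|\le1$ on $3I$. The polynomial $u=v+1$ satisfies $u\ge V\ge0$ on $3I$ and $u\le T+2$ on $I\cap S$.

For $x,y\in I$ and $t\in[-1,2]$, the point $x+t(y-x)$ lies in $3I$. So $g(t)=u(x+t(y-x))$ is nonnegative on $[-1,2]$, and $|g^{(s)}|\le d^{s/2}$ there.

If $s=2$, then $g(1)+g(-1)-2g(0)\le d$, which gives $u(y)\le2u(x)+d$. Taking $x\in I\cap S$ proves the claim.

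If $s=4$, then (1) gives $u\le\frac98\max\{u(x),u(y)\}+d^2$ on the segment $[x,y]$. By Carathéodory's theorem, every point of $\operatorname{conv}(I\cap S)$ is reached from $I\cap S$ by at most $d$ successive convex combinations of two points. Hence $u\lesssim T$ on the convex hull.

It remains to count the bad cubes, and we may assume $m>s$.

**Step 3: An estimate along lines.** We claim that for $\lambda>0$ and $e\in\mathbb B$,
$$\int_{\mathcal X}\mathbf 1\{|\partial_e^sV|>\lambda\}\,\frac{|\partial_eV|}{1+V}\,dx\lesssim\Big(1+(A/\lambda)^{1/(m-s)}\Big)\log A.\tag{5}$$
The left side increases with $|e|$, so let $|e|=1$. Let $g$ be the restriction of $V$ to a chord of $\mathcal X$ in direction $e$. Then $|g^{(m)}|\le C_2A$. Cut the chord into $O(1+1/r)$ intervals of length at most $r=(\lambda/(C_2A))^{1/(m-s)}$.

Suppose $g'$ has at least $m-1$ distinct zeros in one of these intervals. By Rolle's theorem, each of $g',\dots,g^{(m-1)}$ vanishes somewhere in it. Repeated integration gives $|g^{(s)}|\le C_2Ar^{m-s}=\lambda$ on the interval, so it contributes nothing.

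On any other interval, $g$ has at most $m-1$ monotone pieces. The integral of $|g'|/(1+g)$ over it is then at most $m\log(1+A)$. Summing over the intervals and applying Fubini's theorem proves (5).

**Step 4: Each bad cube contributes to (5).** Let $I$ be bad with side $h$, and put $M=\sup_IV>2$. Since $I$ meets $S$, the oscillation of $V$ on $I$ is at least $M/2$. Thus $h\sup_I\|DV\|\ge M/(2\sqrt d)$, and (3) gives $h\sup_I\|Dv\|\ge M/(4\sqrt d)$. Applying (R) to $I\times\mathbb B\subset3I\times\mathbb B$ also gives $h^s\sup_I\|D^sv\|\gtrsim1$.

Both $\partial_ev(x)$ and $\partial_e^sv(x)$ are polynomials of bounded degree in $(x,e)$. By (R), on at least half of $I\times\mathbb B$ we have both
$$h|\partial_ev(x)|\ge2c_1M\qquad\text{and}\qquad h^s|\partial_e^sv(x)|\ge2c_1,$$
where $c_1>0$ does not depend on $c_0$. Fix $c_0$ so that also $C_1c_0<c_1$. By (3), on the same set,
$$\frac{|\partial_eV|}{1+V}\ge\frac{c_1}{2h}\qquad\text{and}\qquad|\partial_e^sV|>c_1h^{-s}.$$

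**Step 5: Counting.** Integrate (5) over $e\in\mathbb B$, with $\lambda=c_1h^{-s}$. By Step 4, every bad cube of side $h$ contributes at least $ch^{d-1}$. Since $Ah^s\gtrsim1$, the number of these cubes is at most
$$C\,h^{1-d}(Ah^s)^{1/(m-s)}\log A.$$
This is a power of $h$, so its maximum over the range (4) occurs at an endpoint. The endpoint values have order $A^{(d-1)/s}\log A$ and $A^{d/m}\log A$. There are $O(\log A)$ scales and $O((A/\delta)^{d/m})$ initial cubes, which gives the stated count. ∎

### A.2 Proof of Lemma 6

We may assume that $K\neq\emptyset$ and, after decreasing $\eta$ by a constant factor, that $\eta$ is small. Put $\ell=\log(1/\eta)$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$.

**Step 1: Positive deconvolution.** Truncating the exponential series gives a polynomial $P$ with $|P-e^v|\le\eta$ on $3\mathcal X$. Its degree is at most some $D$ with $\ell\le D\lesssim\ell$. In particular, $1/3\le P\le3$ on $3\mathcal X$.

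The polynomial $P_\sigma=\exp(-\sigma^2\Delta/2)P$ is given by a finite series and satisfies $P_\sigma*\phi_\sigma=P$. By the Markov brothers' inequality, $\Delta$ has norm at most $dD^4$ on polynomials of degree at most $D$, in the supremum norm on $3\mathcal X$. For $\sigma=cD^{-2}$ with $c$ small, we obtain $|P_\sigma-P|\le1/3$ there. Hence $0\le P_\sigma\le4$ on $3\mathcal X$.

Let $\mu$ be the positive measure with density $\mathbf 1_{3\mathcal X}P_\sigma$. If $x\in\mathcal X$ and $x+y\notin3\mathcal X$, then $|y|\ge1$. For small $c$, fact (R) then gives
$$|P_\sigma(x+y)|\le4\big(4d(1+|y|)^d\big)^D\le4e^{|y|^2/(8\sigma^2)}.$$
Therefore, on $\mathcal X$,
$$|P-\mu*\phi_\sigma|\le4\int_{|y|\ge1}e^{|y|^2/(8\sigma^2)}\phi_\sigma(y)\,dy\lesssim e^{-1/(8\sigma^2)}\le\eta.$$

**Step 2: Discretization.** Apply (T) to $\mu$ with $k=\lceil C\sigma^{-2}\rceil$, and call the resulting measure $\mu'$. Fix $x\in\mathbb R^d$. By (G), the function $y\mapsto\phi_\sigma(x-y)$ differs on $3\mathcal X$ from its Taylor polynomial of degree $k-1$ at the origin by at most
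$$\sigma^{-d}(2\sqrt d/\sigma)^kk^{k/2}/k!\lesssim\eta,$$
provided $C$ is large. So $G_0=\mu'*\phi_\sigma$ is uniformly within $O(\eta)$ of $\mu*\phi_\sigma$. It is a diagonal Gaussian sum of size $O(\ell^{4d})$, and
$$|G_0-e^v|\lesssim\eta\ \text{ on }\mathcal X,\qquad G_0\lesssim1,\qquad\int G_0\lesssim1.$$

**Step 3: A sharp edge.** We construct a univariate Gaussian sum $H$ of size $O(\ell^2)$ with
$$H\ge1-\eta\ \text{ on }[\eta,1],\qquad H\le\mathbf 1_{(0,\infty)}+\eta\ \text{ on }\mathbb R.\tag{6}$$
Let $a=C\ell$, $\chi(u)=e^{-a(u-1)^2}$ and $J=\lceil\log_2(2/\eta)\rceil$. Put $b=\int_{1/2}^2\chi(u)\,du/u$, so that $b\gtrsim a^{-1/2}$. Define
$$H_0(t)=\frac1b\int_{1/2}^{2^J}\chi(ut)\frac{du}u=\frac1b\sum_{j=-1}^{J-1}\int_1^2\chi(2^jut)\frac{du}u.$$
For $t\in[\eta,1]$, the values of $ut$ in the first integral cover $[1/2,2]$, so $H_0(t)\ge1$. Since $\chi\le e^{-a/4}$ outside $[1/2,2]$, we also have $H_0\le\mathbf 1_{(0,\infty)}+b^{-1}(J+1)e^{-a/4}$.

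Now use (T) to replace $du/u$ on $[1,2]$ by a measure with $k=\lceil8e^4a\rceil$ atoms, and call the result $H$. If $|2^jt|\ge2$, the $j$-th integrand is at most $e^{-a}$ on $[1,2]$. Otherwise, (G) bounds its $k$-th derivative by $(8ak)^{k/2}$. It is then within $(8e^2a/k)^{k/2}\le e^{-a}$ of a polynomial of degree less than $k$. Hence $|H-H_0|\le2b^{-1}(J+1)e^{-a}$, and (6) follows for large $C$.

**Step 4: Taking the product.** Write $K=\{x:\alpha_i(x)\ge0\text{ for all }i\}$ with at most $4d$ affine functions, including those for the facets of $\mathcal X$. Constraints whose hyperplane misses $\mathcal X$ are redundant and are dropped. Normalize so that $|\nabla\alpha_i|=1/(2\sqrt d)$. Then $\alpha_i\le1/2$ on $\mathcal X$. Set
$$G=(1+C\eta)\,G_0\prod_iH(\alpha_i+\eta).$$
Expanding the product gives a Gaussian sum of size $O(\ell^{12d})$, with diagonal terms if $K=\mathcal X$. We have $G\lesssim1$ everywhere. For large $C$, we also have $e^v\le G\le e^v+O(\eta)$ on $K$.

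Wherever some $\alpha_i\le-\eta$, (6) gives $G\lesssim\eta G_0$. The rest of $\mathbb R^d\setminus K$ lies in $3\mathcal X$ and in the union of the slabs $\{-\eta<\alpha_i<0\}$, so its volume is $O(\eta)$. This proves the integral bound. ∎

### A.3 Proof of Theorem 7

Put $V=\max f-f$ and $Z=\int_{\mathcal X}e^{-V}$, so that $\|V\|_{C^m}\le2B$. On a subcube of side $1/B$ containing a maximizer of $f$, we have $V\le d$. Hence $Z\gtrsim B^{-d}$.

Let $a\ge8d$ be a large constant. The implied constants below do not depend on $a$. Define
$$\delta=\varepsilon/4,\qquad\eta=(\varepsilon/B)^a,\qquad T=\log(1/\eta),\qquad M=\big((B/\varepsilon)^{d/m}+B^{(d-1)/s}\big)T^{2d+2}.$$
Then
$$M/Z\lesssim(B/\varepsilon)^{2d}T^{2d+2}\lesssim\eta^{-1/2}.\tag{7}$$

**Step 1: The boundary.** Consider the intervals $[2^{-j-1},2^{-j}]$ for $1\le j\le\lceil\log_2(1/\eta)\rceil$, together with their reflections about $1/2$. Their products form $O(T^d)$ boxes with disjoint interiors that cover $[\eta,1-\eta]^d$. The threefold dilate of each box lies in $\mathcal X$.

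Identify each box with $\mathcal X$ by a diagonal affine map. In these coordinates, $V$ is nonnegative on $3\mathcal X$ and its $C^m$ norm is still at most $2B$. Apply Theorem 5 in every box.

**Step 2: Cells.** Let $I$ be one of the resulting cubes with $|I\cap S|>0$, where $S=\{V\le T\}$. If $s=2$, put $R=I$. If $s=4$, John's theorem provides a parallelepiped $R\supseteq\operatorname{conv}(I\cap S)$ whose volume is at most a constant times that of the hull.

In both cases, Theorem 5 and (R) give $|v_I|\lesssim T$ on $3R$. In coordinates where $R$ is the unit cube, equivalence of norms on polynomials gives $|\nabla v_I|\lesssim T$ on $3R$. We can therefore divide $R$ into $O(T^d)$ congruent parallelepipeds $R'$ such that $v_I$ oscillates by at most $1$ on each $3R'$. Call the nonempty sets $R'\cap I$ *cells*.

Return to the original coordinates. There are $O(M)$ cells $K_i$ with disjoint interiors. Each carries a polynomial $v_i$ with $|V-v_i|\le\delta$ on $K_i$. Their union $U$ covers $S\cap[\eta,1-\eta]^d$ up to a null set. Put $u=\sum_i\mathbf 1_{K_i}e^{-v_i}$.

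**Step 3: The envelope.** For each cell, choose $x_i\in K_i$. Apply Lemma 6 to $v_i(x_i)-v_i$ in the coordinates of $R'$, and multiply the result by $e^{-v_i(x_i)}\le e$. Since $|R'|\lesssim1$, the integrated error remains $O(\eta)$.

Almost everywhere on $\mathcal X\setminus U$, the function $e^{-V}$ is at most $\eta\mathbf 1_{\mathcal X}$ plus the indicators of the $2d$ boundary slabs of width $\eta$. These are dominated by $2d+1$ diagonal Gaussian functions of height $O(1)$ and total integral $O(\eta)$.

Let $G_1$ be the sum of all the terms so far. They are diagonal if $s=2$, and their number is $O(MT^{12d})$. Almost everywhere,
$$u\le G_1\lesssim M,\qquad G_1\ge e^{-V-\delta}\ \text{ on }\mathcal X.$$
By continuity, the last inequality holds everywhere on $\mathcal X$. By (7),
$$\int(G_1-u)\lesssim M\eta\lesssim\eta^{1/2}Z,\qquad P_f(\mathcal X\setminus U)\lesssim\eta^{1/2}.$$

Set $G=e^{\max f+\delta}G_1$. Then $G\ge e^f$ on $\mathcal X$, and for large $a$,
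$$\int G\le\big(e^{2\delta}+O(\eta^{1/2})\big)Z_f\le e^\varepsilon Z_f.$$
The density of $Q$ is thus at least $e^{-\varepsilon}p_f$, which gives $D_{\rm TV}(Q,P_f)\le\varepsilon$.

**Step 4: The KL divergence.** Write $Q=(1-\tau)Q_1+\tau Q_2$, where $Q_1$ and $Q_2$ have densities proportional to $u$ and to $G_1-u$ on $\mathcal X$. Then $\tau\lesssim\eta^{1/2}$.

The distribution $Q_1$ is the tilt of $P_f(\cdot\mid U)$ by $e^w$ for a function with $|w|\le\delta$. Let $\Psi$ be the cumulant generating function of $w$ under $P_f(\cdot\mid U)$. Since $\Psi''$ is a variance of $w$, we have $\Psi''\le\delta^2$. Hence
$$D_{\rm KL}(Q_1\|P_f)=\int_0^1r\Psi''(r)\,dr-\log P_f(U)\le\delta^2/2+O(\eta^{1/2}).$$

If $\tau>0$, the density of $Q_2$ is $O(M/(\tau Z))$. Together with $p_f\ge e^{-2B}$ and (7), this gives
$$\tau D_{\rm KL}(Q_2\|P_f)\le\tau\big(2B+\log(C\eta^{-1/2}/\tau)\big)\lesssim\eta^{1/2}(B+T).$$
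By convexity, $D_{\rm KL}(Q\|P_f)\le\varepsilon^2$ for large $a$. ∎

## Appendix B. Proofs for Lower Bounds

Both polynomials $g=g_s$ in (2) satisfy $|\{x\in\mathcal X:|g|\le r\}|\asymp\min\{r,1\}$ for $r>0$. Since $t\lesssim1$, it follows that
$$Z_{f_s}\asymp t,\qquad\int_{\mathcal X}e^{-g^2/(2t^2)}\lesssim t.\tag{8}$$

### B.1 Proof of Theorem 8

**Step 1: Reduction to convex sets.** Given $A\subseteq\mathcal X$, call a set $K$ *heavy* if $|K\cap A|>\gamma|K|$. We will choose $f$ and $A$ such that
$$P_f(\mathcal X\setminus A)\lesssim e^{-1/\gamma},\qquad P_f(K)\lesssim\gamma^{-C}B^{-\kappa_s}\tag{9}$$
for every heavy superlevel set $K$ of an admissible component.

To see that this suffices, let $q_j$ be the $j$-th component density. Let $E_j$ be the union of its heavy superlevel sets. These sets are nested, so $E_j$ also satisfies the second bound in (9). By the layer-cake formula,
$$\int_{A\setminus E_j}q_j=\int_0^\infty\big|\{q_j>r\}\cap(A\setminus E_j)\big|\,dr\le\gamma\int_0^\infty|\{q_j>r\}|\,dr=\gamma.$$
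So $F=(\mathcal X\setminus A)\cup\bigcup_jE_j$ has the required properties.

**Step 2: The case $\kappa_s=(d-1)/s$.** Take $f=f_s$, $g=g_s$ and $A=\{|g|\le t/\gamma\}$. By (8), $p_f\lesssim1/t$ and
$$P_f(\mathcal X\setminus A)\lesssim e^{-1/(2\gamma^2)}\le e^{-1/\gamma}.$$
If $K$ is convex and heavy, then (R) gives $|g|\le u$ on $K$, where $u=(4d)^2\gamma^{-3}t$.

Suppose $s=4$. For $x,y\in K$,
$$\tfrac12|x-y|^2=g(x)+g(y)-2g\big(\tfrac{x+y}2\big)\le4u,$$
and therefore
$$2|\langle x-z,y-x\rangle|=\big|g(y)-g(x)-|y-x|^2\big|\le10u.$$
If $u\le1/32$, then $|x-z|^2\ge1/32$. So $K$ has diameter $O(\sqrt u)$ and lies in a slab of width $O(u)$. This gives $|K|\lesssim u^{(d+1)/2}$, a bound that is trivial for $u>1/32$. Thus $P_f(K)\lesssim\gamma^{-C}t^{(d-1)/2}$, which is (9).

Suppose $s=2$, so that $K$ is a superlevel set of a product of nonnegative factors. Fix $x,y\in K$ and a coordinate $i$. In each other coordinate $j$, replace both $x_j$ and $y_j$ by whichever of the two gives the larger factor. The two new points lie in $K$ and differ only in coordinate $i$. Hence $|x_i-y_i|\le2u$ and $|K|\le(2u)^d$. Thus $P_f(K)\lesssim\gamma^{-C}t^{d-1}$, which is (9).

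**Step 3: The case $\kappa_s=d/m$.** Put $k=\lfloor c\gamma^2B^{1/m}\rfloor$. If $k=0$, the theorem holds with $F=\mathcal X$. Otherwise divide $\mathcal X$ into $k^d$ cells of side $h=1/k$. Let $A$ be the union of the concentric cubes of side $\rho h$, where $\rho=\gamma/(3d)$.

Take a fixed nonnegative smooth bump, supported in the unit cube and equal to $1$ on the concentric cube of side $1/2$. Let $f$ be $2/\gamma$ times the sum of its rescaled copies on the cubes of $A$. Then $\|f\|_{C^m}\lesssim\gamma^{-1}(k/\rho)^m$, so $f\in\mathcal F_{d,m,B}$ for small $c$. Moreover,
$$P_f(\mathcal X\setminus A)\le e^{-2/\gamma}(2/\rho)^d\lesssim e^{-1/\gamma}.$$

Let $K$ be convex with width $w\ge h$ in some coordinate. By taking cones over a section, we see that each section orthogonal to this coordinate has area at most $d|K|/w$. The projection of $K\cap A$ to this coordinate has length at most $(w/h+2)\rho h\le3\rho w$. Hence $|K\cap A|\le\gamma|K|$.

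A heavy convex set therefore has all coordinate widths below $h$, and meets at most $2^d$ cells. Each cell has mass $k^{-d}\lesssim\gamma^{-2d}B^{-d/m}$, which proves (9). ∎

### B.2 Proof of Proposition 9

**Step 1: A packing.** Let $a=C_0\varepsilon$ for a large constant $C_0$, and let $\varepsilon_0\le1/C_0$. Put $k=\lfloor c(B/a)^{1/m}\rfloor$. We may assume $k\ge1$ and $n\le(B/\varepsilon)^{d/m}$, since otherwise the claim is immediate.

Fix a nonzero smooth function $b$ with $|b|\le1$ that is supported in the interior of $\mathcal X$ and odd about $z$. Let $b_i$ be its rescaled copies on the $k^d$ grid cells. For $\sigma\in\{\pm1\}^{k^d}$, the function $f_\sigma=a\sum_i\sigma_ib_i$ belongs to $\mathcal F_{d,m,B}$ if $c$ is small.

By oddness, all $f_\sigma$ have the same partition function, and it lies in $[1,e]$. So $p_{f_\sigma}\le e$, and each differing sign contributes at least $cak^{-d}$ to the $L^1$ distance between two of these densities. The Gilbert–Varshamov bound gives at least $\exp(k^d/8)$ sign vectors at pairwise Hamming distance at least $k^d/4$. For large $C_0$, their densities are more than $8\varepsilon$ apart in $L^1$.

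**Step 2: A covering.** By assumption, each of these densities is within $3\varepsilon$ in $L^1(\mathcal X)$ of a sum $q=\sum_{j=1}^ne^{h_j}$ with quadratic $h_j$. It is then also within $3\varepsilon$ of
$$\min\{q,e\}=\min\Big\{\sum_j\min\{e^{h_j},e\},\,e\Big\}.$$
The functions $\min\{e^h,e\}$ are a fixed bounded monotone transform of a finite-dimensional vector space. They form a VC-subgraph class, so their $L^1(\mathcal X)$ covering number at radius $r\le1$ is at most $(2/r)^C$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

Taking $r=\varepsilon/n$ covers all functions $\min\{q,e\}$ by $(2n/\varepsilon)^{Cn}$ balls of radius $\varepsilon$. Different members of the packing require different balls. Hence
$$k^d\lesssim n\log(2n/\varepsilon)\lesssim n\log(B/\varepsilon).\qquad∎$$

### B.3 Proof of Theorem 10

Write $p=p_{f_4}$, $g=g_4$ and $\ell=\log(BW)$. The claim is that $n\gtrsim(\ell t)^{-(d-1)/2}$, so we may assume that $\ell t$ is below a small constant.

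For a unit vector $\omega$, put $x_\omega=z+\omega/4$ and
$$\psi_\omega(x)=\exp\Big(-\frac{|x-x_\omega|^2}{2t}+i\alpha\frac{\langle\omega,x-x_\omega\rangle}t\Big),$$
where $\alpha>0$ is a small constant.

A sphere meets a ball of radius $r$ in area $O(r^{d-1})$. Therefore every sphere $\Gamma$ and every point $y$ satisfy
$$\int_\Gamma e^{-|x-y|^2/(4t)}\,d\mathrm{area}(x)\lesssim t^{(d-1)/2}.\tag{10}$$

**Step 1: The target correlates with every $\psi_\omega$.** We have $\langle\omega,x-x_\omega\rangle=2(g(x)-|x-x_\omega|^2)$. Using $\cos\theta\ge1-|\theta|$, we obtain
$$\operatorname{Re}\int\psi_\omega p\ge\int|\psi_\omega|p-2\alpha\int\frac{|g|+|x-x_\omega|^2}t|\psi_\omega|p.$$

The set $\{|g|\le t,\ |x-x_\omega|\le\sqrt t\}$ has volume at least $ct^{(d+1)/2}$. By (8), the first integral on the right is thus at least $ct^{(d-1)/2}$. The second is at most
$$\frac Ct\int e^{-|x-x_\omega|^2/(4t)-g^2/(2t^2)}\,dx\lesssim t^{(d-1)/2},$$
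by polar coordinates around $z$ and (10). Fixing $\alpha$ small gives
$$\Big|\int\psi_\omega p\Big|\ge c_1t^{(d-1)/2}.\tag{11}$$

**Step 2: A Gaussian correlates with few $\psi_\omega$.** Let $\varphi$ have mean $\mu$ and covariance eigenvalues $\lambda_k$. In the corresponding eigenbasis, completing the square gives
$$\Big|\int_{\mathbb R^d}\psi_\omega\varphi\Big|\le\prod_{k=1}^d\exp\Big(-\frac{(\mu_k-z_k-\omega_k/4)^2}{2(\lambda_k+t)}-\frac{\alpha^2\omega_k^2\lambda_k}{2t(\lambda_k+t)}\Big).$$
Define $\xi_k=4(\mu_k-z_k)$ if $\lambda_k<t$, and $\xi_k=0$ otherwise. Keep the first term of the exponent in the former case and the second term in the latter. This gives
$$\Big|\int_{\mathbb R^d}\psi_\omega\varphi\Big|\le e^{-c_2|\omega-\xi|^2/t},$$
where the vector $\xi$ does not depend on $\omega$. Let $\xi^{(j)}$ be this vector for $\varphi_j$.

**Step 3: Averaging over the remaining directions.** Let $\Omega$ be the set of unit vectors at distance at least $\sqrt{C_3\ell t}$ from all $\xi^{(j)}$, where $C_3$ is a large constant. If $n\le c(\ell t)^{-(d-1)/2}$ with $c$ small, then $\Omega$ contains at least half of the sphere.

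Outside $\mathcal X$ we have $|\psi_\omega|\le e^{-1/(32t)}\le e^{-c_2C_3\ell}$, because $\ell t$ is small. For $\omega\in\Omega$, Step 2 therefore gives
$$\Big|\int_{\mathcal X}\psi_\omega q\Big|\le2W(BW)^{-c_2C_3}\le\tfrac12c_1t^{(d-1)/2}.$$
Combine this with (11), integrate over $\Omega$, and apply (10) to the sphere formed by the points $x_\omega$:
$$t^{(d-1)/2}\lesssim\int_{\mathcal X}|p(x)-q(x)|\int_\Omega|\psi_\omega(x)|\,d\omega\,dx\lesssim t^{(d-1)/2}\|p-q\|_{L^1(\mathcal X)}.$$
Thus $\|p-q\|_{L^1(\mathcal X)}\gtrsim1$, which proves the contrapositive. ∎

## Appendix C. Proofs for the Minimax Rates

### C.1 Proof of Theorem 3

The upper bound is Theorem 7. For the lower bound, take $\varepsilon_0\le1/2$ as in Proposition 9. Since $\mathcal G_{2,n}\subseteq\mathcal G_{4,n}$, that proposition gives the first term for both values of $s$.

Gaussian functions restricted to $\mathcal X$ are unimodal, and diagonal ones are products. Theorem 8 with a small constant $\gamma$ therefore shows that error at most $1/2$ requires $n\gtrsim B^{\kappa_s}\ge B^{(d-1)/s}$. ∎

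### C.2 Proof of Theorem 11

**Step 1: Upper bound in (a).** Theorem 7 with $\varepsilon=1$ gives a mixture $Q$ with $N\lesssim B^{\kappa_s}\log^CB$ components and $D_{\rm KL}(Q\|P_f)\le1$. Divide its components into $J=\lceil N/n\rceil$ groups, so that $Q=\sum_{i=1}^Jw_iQ_i$ with $Q_i\in\mathcal G_{s,n}$. Since $w_iQ_i\le Q$,
$$\sum_iw_iD_{\rm KL}(Q_i\|P_f)\le D_{\rm KL}(Q\|P_f)+\sum_iw_i\log(1/w_i)\le1+\log J.$$
Hence some $Q_i$ has divergence at most $\kappa_s\log B-\log n+O(\log\log B)$.

**Step 2: Lower bound in (a).** Apply Theorem 8 with $\gamma=1/(2d\log B)$. Since $\kappa_s\le d$, it gives $P_f(F)\lesssim nB^{-\kappa_s}\log^CB$. By the data processing inequality,
$$D_{\rm KL}(Q\|P_f)\ge(1-\gamma)\log\frac1{P_f(F)}-\log2.$$
As $\gamma\kappa_s\log B\le1/2$, this is at least $\kappa_s\log B-\log n-O(\log\log B)$.

**Step 3: Part (b).** Put $\ell=\log(nB)\ge\log3>1$, and suppose $n\ge B^{\kappa_s}\ell^C$.

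For the upper bounds, choose $\varepsilon=B(n/\ell^C)^{-m/d}\le1$. Then $(B/\varepsilon)^{d/m}+B^{(d-1)/s}\le2n/\ell^C$ and $\log(B/\varepsilon)\le(m/d)\ell$. For large $C$, the mixture in Theorem 7 has at most $n$ components. So $e_s^{\rm TV}\le\varepsilon$ and $e_s^{\rm KL}\le\varepsilon^2$.

For the lower bounds, choose $\varepsilon'=B(n\ell^C)^{-m/d}$. For large $C$, we have $\varepsilon'\le\varepsilon_0$, and the number of components required by Proposition 9 exceeds $n$. Thus $e_s^{\rm TV}>\varepsilon'$, and Pinsker's inequality gives $e_s^{\rm KL}\ge2(\varepsilon')^2$. ∎
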